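# Semi-supervised Learning on Manifolds without an Oracle: Some Sharp Minimax Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi (2013) gave a class of problems on embedded circles that defeats every supervised learner but is easy for a learner who is told the manifold. No fixed amount of unlabeled data can replace this oracle. We show that a stopping rule can. On Niyogi's class, with no bound on curvature or reach, learners that read finitely many unlabeled examples and decide for themselves when to stop have minimax error exactly $1/(2n+2)$ from $n$ labels. This is also the oracle's error, whereas every fixed budget gives error exactly $1/2$. Equality with the oracle holds for every compact family of closed manifolds of known volume.

For circles and flat $k$-tori whose volume is known up to a factor $\Lambda$, we determine the minimax rates. If the stopping rule ignores the labels, the rate is $n^{-1/k}$ for $1<\Lambda<2$, and learning is impossible for $\Lambda\ge2$. If it may consult them, the rate is $(\log\log 8\Lambda)/n$ for circles, and $(\log n+\log\log8\Lambda)/n$ for $k\ge2$ and $\Lambda>1$.

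**Keywords:** semi-supervised learning, manifold learning, stopping rules, minimax rates

## 1. Introduction

One of the clearest arguments for manifold methods in semi-supervised learning is due to Niyogi (2013, Theorems 2 and 4). The data are uniform on an isometrically embedded circle, and half of the circle is labeled positive. A learner who knows the embedding has $L^2$ risk $O(\sqrt{\log n/n})$, while every supervised learner has worst-case risk $\Omega(1)$. Other separations based on knowing the marginal were found by Dudley et al. (1994), Darnstädt et al. (2013) and, for algebraic manifolds, Globerson et al. (2017).

It is less clear what this says about learners that have samples instead of an oracle. Niyogi's sample-based guarantee lets the number of unlabeled examples tend to infinity separately for each manifold. To make it uniform he bounds the reach from below, and then supervised learning becomes possible too. The finite-sample analyses of Singh et al. (2008), Azizyan et al. (2013) and Moscovich et al. (2017) likewise need enough unlabeled data relative to a regularity parameter of the marginal. Indeed, Göpfert et al. (2019, Theorem 1) proved that an unlabeled budget fixed in advance never makes an unlearnable class learnable.

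This paper removes the oracle without restricting the embedding. We let the learner decide from the data when it has seen enough. The difficulty is that two distant parts of the manifold may lie so close together that a finite sample shows only one. Such a coincidence doubles the apparent density, and a learner who knows the volume can notice it. To our knowledge, the result is the first uniform guarantee from finite data on a manifold class that supervised learners cannot learn. We also determine how the risk deteriorates as knowledge of the volume is withdrawn.

Data-dependent sample sizes were used in learning theory by Linial et al. (1991). Recently, Sharma (2026) used almost surely finite unlabeled pools for active learning of halfspaces, and Dughmi and Pour (2026) studied guarantees that can be certified from unlabeled data.

**Outline.** Sections 1.1 and 1.2 set up the framework and state the result for general manifolds. Section 2 states the sharp results for circles and tori and proves the lower bounds. Section 3 gives the algorithms. Section 4 examines the cost in unlabeled data and returns to earlier work. Section 5 concludes.

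### 1.1 A Minimax Framework for Sequential Learners

A problem is a distribution $p$ on $\mathbb R^D\times\{\pm1\}$ whose marginal is uniform on a submanifold $\mathcal M$. A learner, possibly randomized, receives $n\ge1$ labeled examples. Its risk is the probability of misclassifying a fresh test point. For a class $\mathcal P$ we compare four minimax risks.

1. $R(n,m)$ is the minimax risk of learners that also receive $m$ unlabeled examples. The supervised case is $m=0$.
2. $S(n)$ is the minimax risk of *sequential* learners. These read unlabeled examples until a stopping time $T$, which must be almost surely finite for every $p\in\mathcal P$.
3. $S_0(n)$ is the minimax risk of *label-blind* sequential learners, for which $T$ does not depend on the labels. This covers methods that first learn the manifold and then fit a classifier.
4. $Q(n)$ is the oracle risk: the supremum over $\mathcal M$ of the minimax risk over the problems in $\mathcal P$ with support $\mathcal M$.

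An oracle learner can simulate unlabeled data, so
$$Q(n)\le S(n)\le S_0(n)\le R(n,m).\tag{1}$$

### 1.2 The Volume Assumption for Semi-supervised Learning

Let $Z$ be a closed connected smooth $k$-manifold. A *model* $\mathcal K$ is a set of pairs $(g,h)$, where $g$ is a smooth Riemannian metric and $h:Z\to\{\pm1\}$ is Borel. We require $\mathcal K$ to be compact for $C^\infty$ convergence of $g$ and $L^1$ convergence of $h$. Write $\mu_g$ for the normalized volume and $d_g$ for the geodesic distance.

The class $\mathcal P(\mathcal K)$ consists of the laws of $(\phi(\theta),h(\theta))$, where $(g,h)\in\mathcal K$, $\theta\sim\mu_g$, and $\phi:(Z,g)\to\mathbb R^D$ is *any* smooth isometric embedding. A model thus constrains only the intrinsic geometry. Put $\nu=k(k+5)/2+5$.

**Theorem 1** *Let $\mathcal K$ be a model and let $D\ge2\nu$. For all $n$ and $m$,*
$$R(n,m)\ge\sup_{(g,h)\in\mathcal K}\min\{\mu_g(h=1),\,\mu_g(h=-1)\}.$$
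*If all metrics in $\mathcal K$ have the same volume, then*
$$S_0(n)=S(n)=Q(n).$$
*More precisely, for every $\varepsilon>0$, one label-blind learner has risk at most $Q(n)+\varepsilon$ on all of $\mathcal P(\mathcal K)$. For every $\tau\in(0,1]$, it satisfies $ET\le C(\mathcal K,n,\varepsilon)\,\tau^{-k}\log(2/\tau)$ on supports of reach at least $\tau$.*

The learner is not told the reach, which affects only when it stops.

## 2. A Prototypical Example: Embeddings of Circles and Flat Tori

Fix $1\le\Lambda<\infty$ and put $V_0=2^k\pi$. The *torus model* has $Z=\mathbb R^k/\mathbb Z^k$ and the metrics $\sum_j\ell_j^2\,d\theta_j^2$ whose sides satisfy
$$\ell_2,\dots,\ell_k\in[1,2],\qquad V_0\le\ell_1\cdots\ell_k\le\Lambda V_0.$$
Its targets are $h_\alpha(\theta)=\operatorname{sign}\sin2\pi(\theta_1+\alpha)$. Since $\ell_1\ge2\pi$, these are exactly the signs of the first nonconstant Laplace eigenfunctions. For $k=1$ and $\Lambda=1$ we recover Niyogi's class.

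**Theorem 2** *For the torus model with $D\ge2\nu$, the following hold for all $n\ge1$ and $m\ge0$.*

*(a) $R(n,m)=1/2$ and $Q(n)=1/(2n+2)$.*

*(b) If $\Lambda=1$, or if $k=1$ and $\Lambda<2$, then $S_0(n)=S(n)=1/(2n+2)$.*

*(c) If $1<\Lambda<2$, then $S_0(n)\asymp n^{-1/k}$, with constants depending on $k$ and $\Lambda$. If $\Lambda\ge2$, then $S_0(n)=1/2$.*

*(d) For $k=1$, with absolute constants,*
$$S(n)\asymp\min\Big\{1,\frac{\log\log8\Lambda}{n}\Big\}.$$
*For $k\ge2$ and $\Lambda\ge\Lambda_0>1$, with constants depending only on $k$ and $\Lambda_0$,*
$$S(n)\asymp\min\Big\{1,\frac{\log n+\log\log8\Lambda}{n}\Big\}.$$

*For $k=1$, parts (a) and (b) hold for every $D\ge3$.*

**Remark 3** Niyogi uses the loss $\|f-h\|_{L^2}$. After clipping to $[-1,1]$, $f$ is the mean of a randomized classifier with error $\frac12\|f-h\|_1$, and $\|f-h\|_1\le\|f-h\|_2\le(2\|f-h\|_1)^{1/2}$. In his loss, the lower bound $\Omega(1)$ therefore becomes exactly $1$, for every fixed unlabeled budget. The upper bound $2\sqrt{3\log n/n}$ becomes $\sqrt{2/(n+1)}$ and no longer needs an oracle.

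### 2.1 The Value of $Q(n)$

Only the constant here goes beyond standard VC theory. The oracle knows $\theta_1$ up to rotation and reflection. Add $1/2$ to the $\theta_1$ of each negative example. This gives $n$ independent uniform points on an arc of length $1/2$, and the remaining data carry no information about $\alpha$.

Under the uniform prior, the posterior of $\alpha$ is uniform on an interval whose length $G$ is $1/2$ minus the range of these points. Thus $EG=1/(n+1)$. The Bayes rule is $h_{\hat\alpha}$, where $\hat\alpha$ is the midpoint. Its error $2|\alpha-\hat\alpha|$ has mean $EG/2$. Its risk does not depend on $\alpha$, so it is minimax and $Q(n)=1/(2n+2)$.

### 2.2 Lower Bound on $R(n,m)$

We use the following form of Nash's embedding theorem.

**Fact 4** *Every 1-Lipschitz map $(Z,g)\to\mathbb R^\nu$ is a uniform limit of smooth isometric embeddings.*

Indeed, shrinking and smoothing make the map strictly short. A small perturbation then makes it a free embedding, because these are dense in target dimension at least $k(k+5)/2$. Finally, a strictly short free embedding in dimension at least $k(k+3)/2+5$ is a uniform limit of smooth isometric embeddings (Günther, 1991; see also Nash, 1956; Gromov, 1986).

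Uniform approximation alone cannot deceive a learner who sees exact coordinates. The next lemma upgrades it to approximation in total variation. Let $\mu$ be a normalized volume on $Z$; for tori it is Lebesgue measure. Call $f:Z\to\mathbb R^\nu$ *generic* if each coordinate of $f$ has an atomless law under $\mu$. By Fubini's theorem almost every rotation of an embedding is generic, so the embeddings in Fact 4 may be taken generic.

**Lemma 5** *There is a random smooth isometric embedding $\Psi:\mathbb R^\nu\to\mathbb R^{2\nu}$ with the following property. Let $\Pi_N(f)$ be the joint law of $(\theta^{(i)},\Psi(f(\theta^{(i)})))_{i\le N}$, where the $\theta^{(i)}\sim\mu$ are independent of each other and of $\Psi$. If $f$ is generic and $f_j\to f$ uniformly, then $\Pi_N(f_j)\to\Pi_N(f)$ in total variation for every $N$.*

The proof follows Construction 1 below. For $y:Z\to\{\pm1\}$, the *run* $(f,y)$ is the experiment that draws $\Psi$ once and then generates all examples as $\Psi(f(\theta))$, with label $y(\theta)$, for independent $\theta\sim\mu$.

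Call a run *legitimate* if $f=\phi\circ P$ and $y=h\circ P$, where $(g,h)\in\mathcal K$, $\phi$ is an isometric embedding of $(Z,g)$, and $P$ maps $\mu$ to $\mu_g$. Given $\Psi$, a legitimate run is a problem in $\mathcal P(\mathcal K)$. The learner therefore stops on it almost surely, with error at most its worst-case risk.

**Proof of the lower bound in Theorem 1** Fix $(g,h)$ such that both labels have positive probability, and let $\mu=\mu_g$. Let $\psi$ be a Morse function on $Z$. Given either label, $\psi(\theta)$ has a density. Approximating that density by step functions shows that $K\psi(\theta)\bmod2\pi$ tends to the uniform law in total variation as $K\to\infty$. Choose $K$ so that the two conditional laws of $u=\sin K\psi$ are within $\varepsilon$ in total variation.

For small $c>0$, the map $f=cu\cdot(1,\dots,1)$ is 1-Lipschitz and generic. In the run $(f,h)$, the test point depends on its $\theta$ only through $u$. The error is thus at least $(1-\varepsilon)\min\{\mu(h=1),\mu(h=-1)\}$. By Fact 4 and Lemma 5 with $N=n+m+1$, this error is a limit of errors of legitimate runs. ■

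A constant guess has risk $1/2$ in the torus model, so Theorem 2(a) follows. Circles in dimension $D\ge3$ are covered by Theorem 10.

**Construction 1.** Enumerate the open intervals with rational endpoints. Let $b_j\ge0$ be a nonzero smooth function with compact support in the $j$th interval and $\|b_j\|_{C^j}\le2^{-j-1}$. Let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$ and let $\zeta$ be a standard complex Gaussian, all independent. Put
$$W=\sum_j\xi_jb_j,\qquad\Gamma(t)=\zeta+\int_0^te^{iW(s)}\,ds.$$
Since $|W|\le1/2$, $\Gamma$ is a smooth unit-speed embedding of $\mathbb R$ in $\mathbb C$. Set $\Psi(x)=(\Gamma_1(x_1),\dots,\Gamma_\nu(x_\nu))$, using independent copies of $\Gamma$.

**Proof of Lemma 5** Condition on the $\theta^{(i)}$. By genericity, independence and dominated convergence, it suffices to show that the law of $(\Gamma(t_a))_{a\le N}$ is continuous in total variation at every $t_1<\dots<t_N$.

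Select two of the $b_j$ with disjoint supports inside each $(t_a,t_{a+1})$, and condition on all unselected $\xi_j$. The increment $\Gamma(t_{a+1})-\Gamma(t_a)$ is then a smooth function of its own two coefficients. Its derivative in the coefficient $\xi$ of a selected $b$ is $iI(\xi)$, where $I=\int be^{iW}\ne0$ depends on $\xi$ alone. Moreover,
$$(\arg I)'=|I|^{-2}\iint b(s)^2b(s')\cos\big(W(s)-W(s')\big)\,ds\,ds'>0.$$
The two partial derivatives are therefore linearly independent almost everywhere, so the increment has a density. The increments are conditionally independent and $\zeta$ has a density. Hence $(\Gamma(t_a))_a$ has a conditional density.

For $t'$ near $t$, the differences $\Gamma(t_a')-\Gamma(t_a)$ involve neither $\zeta$ nor the selected coefficients, and have modulus at most $|t_a'-t_a|$. The conditional law at $t'$ is thus a small translate of the one at $t$. Continuity of translation in $L^1$ and dominated convergence finish the proof. ■

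### 2.3 Lower Bounds on $S_0(n)$ and $S(n)$

We use Assouad's method (see Tsybakov, 2009). Call labelings $(y_\omega)_{\omega\in\{0,1\}^q}$ a *$(q,w)$-cube* if there are disjoint sets $A_1,\dots,A_q$, each of measure at least $w$, with the following property. Whenever $\omega$ and $\omega'$ differ only in bit $a$,
$$A_a\subset\{y_\omega\ne y_{\omega'}\}\quad\text{and}\quad\mu(y_\omega\ne y_{\omega'})\le\frac1{2n}.$$

Let $e_m(f,y;A)$ be the probability, in the run $(f,y)$, that $T\le m$, the test point comes from $A$, and it is misclassified. If $T\le m$ with probability at least $1-\varepsilon$ in the run $(f,y_\omega)$, then
$$e_m(f,y_\omega;A_a)+e_m(f,y_{\omega'};A_a)\ge w/2-\varepsilon.\tag{2}$$
To see this, give both runs the same randomness. Their training labels agree with probability at least $(1-\frac1{2n})^n\ge\frac12$. In that case they behave identically, and on $A_a$ one of them is wrong.

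Let $g_0$ be the metric with sides $(V_0,1,\dots,1)$. For $k\ge2$ write $\theta=(\theta_1,\theta')$. The shear $G_u(\theta)=(\theta_1+u(\theta'),\theta')$ preserves $\mu$, and its Lipschitz constant for $g_0$ is at most $1+V_0\|\nabla u\|_\infty$.

**Proof of the lower bounds in Theorem 2(c)** Let $\phi$ be a generic isometric embedding of $(Z,g_0)$. Let $G:(Z,g)\to(Z,g_0)$ be 1-Lipschitz and measure preserving, with $g$ in the model. The points of the run $(\phi\circ G,h_0)$ have the same law as those of the legitimate run $(\phi,h_0)$. A label-blind learner therefore stops on it almost surely. By Fact 4 and Lemma 5, each $e_m(\phi\circ G,h_0;Z)$ is at most the learner's worst-case risk. Letting $m\to\infty$, so is the error of this run.

If $\Lambda\ge2$, take sides $(2V_0,1,\dots,1)$ and let $G$ double $\theta_1$. The two preimages of almost every point have opposite labels, so the error is $1/2$.

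Now let $1<\Lambda<2$. For $k=1$ use (1). For $k\ge2$ take $g=\Lambda^{2/k}g_0$ and $N=\lceil n^{1/k}\rceil$. Let $b$ be a nonzero smooth function with values in $[0,1]$ and support in $(0,1)^{k-1}$. Put
$$u_\omega(\theta')=\frac cN\sum_{a\in\{0,\dots,N-1\}^{k-1}}\omega_a\,b(N\theta'-a).$$
For small $c=c(k,\Lambda)\le1/4$, every $G_{u_\omega}:(Z,g)\to(Z,g_0)$ is 1-Lipschitz. The run $(\phi\circ G_{u_\omega},h_0)$ generates the same data as $(\phi,h_0\circ G_{-u_\omega})$. These labelings form a $(q,w)$-cube with $q=N^{k-1}$ and $w=2cN^{-k}\int b$. Averaging (2) over the cube gives a run with error at least $qw/4\ge c'n^{-1/k}$. ■

A learner who sees the labels can refuse to stop when they do not fit. To defeat it, we force it to stop on each member of a long chain of manifolds, each imitating its predecessor.

**Lemma 6** *Let $J=2^q$, let $g_1,\dots,g_J$ belong to the torus model, and let $G_i:(Z,g_{i+1})\to(Z,g_i)$ be 1-Lipschitz and measure preserving. Put $P_J=\mathrm{id}$ and $P_i=G_i\circ P_{i+1}$. If the labelings $y_i=h_0\circ P_i$, suitably indexed, form a $(q,w)$-cube, then $S(n)\ge qw/4$.*

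**Proof** Fix a sequential learner and $\varepsilon>0$. We choose generic isometric embeddings $\phi_i$ of $(Z,g_i)$ and integers $m_1\le m_2\le\cdots$ inductively, with $\phi_1$ arbitrary. Write $f_i=\phi_i\circ P_i$, which is generic.

The run $(f_i,y_i)$ is legitimate, so we can choose $m_i$ with $\Pr(T>m_i)\le\varepsilon$ in that run. By Fact 4 and Lemma 5, we can then choose $\phi_{i+1}$ so close to $\phi_i\circ G_i$ that $\Pi_{n+m_i+1}(f_{i+1})$ is within $\varepsilon/J$ of $\Pi_{n+m_i+1}(f_i)$.

Since the $m_i$ are nondecreasing, $\Pi_{n+m_i+1}(f_j)$ is within $\varepsilon$ of $\Pi_{n+m_i+1}(f_i)$ for all $j>i$. If $i<j$ are neighbors in direction $a$ of the cube, (2) gives
$$e_{m_i}(f_i,y_i;A_a)+e_{m_i}(f_j,y_j;A_a)\ge w/2-2\varepsilon.$$
Summing over the edges of the cube, the $J$ legitimate runs have average error at least $q(w/4-\varepsilon)$. ■

**Proof of the lower bounds in Theorem 2(d)** Enumerate $\{0,1\}^q$ as $\omega^1,\dots,\omega^J$ with $\omega^J=0$.

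*The term $\log n$, for $k\ge2$.* Take $q=\lfloor\frac12\log_2n\rfloor$ and a nonzero smooth $b$ with values in $[0,1]$ and support in $(0,1)$. Put
$$u_i(\theta')=\frac q{4n}\sum_{a=1}^q\omega^i_a\,b(q\theta_2-a+1),\qquad G_i=G_{u_i-u_{i+1}}.$$
Then $P_i=G_{u_i}$, and the $y_i$ form a $(q,w)$-cube with $w=\frac1{2n}\int b$. Each $G_i$ is $\lambda$-Lipschitz for $g_0$, where $\lambda=1+Cq^2/n$. Take $g_i=\lambda^{2(i-1)}g_0$. Since $\lambda^{kJ}\le\exp(Ckq^2/\sqrt n)$, these metrics lie in the model once $n\ge n_0(k,\Lambda_0)$. Lemma 6 gives $S(n)\ge c\log n/n$.

*The term $\log\log\Lambda$, for all $k$.* Let $\Lambda$ exceed a large absolute constant, and put
$$q=\min\{n,\lfloor\tfrac12\log_2\log_2\Lambda\rfloor\},\qquad w=\frac1{6n},\qquad\beta=\frac1{16q^2J}.$$
Cut the arc $I=[-qw,qw]$ of the first coordinate into consecutive cells $C_1,\dots,C_{2q}$ of length $w$. The target $h_0$ is negative on the first $q$ cells and positive on the others. Let $s_i$ be the permutation that exchanges $a$ and $a+q$ whenever $\omega^i_a=1$.

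For each permutation $s$, Construction 2 gives a measure-preserving, $\beta^{-1}$-Lipschitz circle map $F_s$ that is the identity off $I$. Outside a set of measure at most $w/(2J)$, it maps each $C_a$ into $C_{s(a)}$. Let $G_i$ apply $F_s$, with $s=s_is_{i+1}^{-1}$, to the first coordinate. Let $g_i$ have sides $(V_0\beta^{1-i},1,\dots,1)$. These metrics lie in the model because $\beta^{-J}\le2^{5q2^q}\le\Lambda$.

All the maps preserve measure. Hence, outside one set $E$ of measure at most $w/2$, every $P_i$ maps every $C_a$ into $C_{s_i(a)}$. Neighbors in direction $a$ therefore disagree on $A_a=(C_a\cup C_{a+q})\setminus E$ and agree off $C_a\cup C_{a+q}\cup E$. This is a $(q,w)$-cube, so $S(n)\ge q/(24n)$.

When $n$ or $\Lambda$ is too small for these arguments, the corresponding term is bounded and is covered by $S(n)\ge1/(2n+2)$. ■

**Construction 2.** As its argument traverses $C_a$, let $F_s$ travel from the left end of $C_a$ to the left end of $I$, then to the right end of $I$, and then back to the right end of $C_a$. This path crosses $C_a$ once and every other cell twice. Each crossing has constant speed and lasts time $\beta w$, except for one slow crossing of $C_{s(a)}$, which lasts the remaining $w-(4q-2)\beta w$.

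The map is continuous and $\beta^{-1}$-Lipschitz. Altogether each cell is crossed $4q-1$ times, exactly once slowly, for a total time $w$. So $F_s$ preserves measure. The fast crossings take total time at most $8q^2\beta w=w/(2J)$.

### 2.4 Discussion

1. The fast crossings play the role of the links in Niyogi's construction: they change the connectivity while carrying almost no mass.
2. Lemma 5 lets us choose the next manifold *after* seeing how long the learner waits on the current one. This is needed because the sample size is not known in advance.
3. Letting $\Lambda\to\infty$ gives $q=n$ and $S(n)\ge1/24$. Some prior bound on the volume is therefore necessary.

## 3. Learning the Manifold and Knowing When to Stop

From now on $\mu$ is the marginal on $\mathcal M$ and $d$ is the geodesic distance. We write $B(x,r)$ and $B_E(x,r)$ for closed geodesic and Euclidean balls. Note that $B(x,r)\subset B_E(x,r)$ for every embedding.

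A *claim* is an assertion that the $\mu$-mass of a given Borel set lies in a given closed interval. A *measurement* estimates such a mass from fresh unlabeled points, to a prescribed tolerance and confidence, and records the resulting claim.

### 3.1 Certifying Geodesic Distances

Graph distances approximate geodesic distances when the graph has no shortcuts (Bernstein et al., 2000). We certify the absence of shortcuts by a finite-scale version of the familiar principle that density below two excludes double points (see, for example, Li and Yau, 1982).

**Theorem 7** *Suppose the volumes in $\mathcal K$ lie in $[V/\Lambda,V]$ with $\Lambda<2$. Let*
$$L>\frac{1+(\Lambda-1)^{1/k}}{1-(\Lambda-1)^{1/k}},\qquad0<\delta<1.$$
*There is a sequential procedure, using unlabeled data only, that returns a finite set $\mathcal X\subset\mathcal M$, a function $\hat d$, and finitely many claims. The probability that it returns a false claim is at most $\delta$. If the claims are true, then $\mathcal X$ is $\delta$-dense for $d$, and*
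$$d/L\le\hat d\le Ld+\delta\quad\text{on }\mathcal M\times\mathcal M.\tag{3}$$
*If $\mathcal M$ has reach at least $\tau$ and $s=\min(\delta,\tau)$, then $ET\le Cs^{-k}\log(2/s)$, where $C$ depends only on $\mathcal K,V,\Lambda,L$.*

**Proof** Choose $\gamma<1$ with $1+\gamma^k>\Lambda$ and $(1+\gamma)/(1-\gamma)\le L$. Put $\Delta=(1+\gamma^k-\Lambda)/4$. Choose $0<\eta<(1-\gamma)/2$ such that
$$\Lambda(1+\eta)^k<\Lambda+\Delta,\qquad\frac{1-\gamma}{1-\gamma-2\eta}\le L.$$
Let $v(r)$ be the volume of a Euclidean $k$-ball of radius $r$, divided by $V$. Compactness of $\mathcal K$ gives uniform bounds on intrinsic curvature and injectivity radius. Hence, uniformly for small $r$,
$$(1-Cr^2)\,v(r)\le\mu B(x,r)\le\Lambda(1+Cr^2)\,v(r).\tag{4}$$

Start with $r=\min(\delta/2,r_0)$, where $r_0$ is a small constant.

1. Draw a fresh set $\mathcal X$ of $N=\lceil C_1r^{-k}\log(1/r)\rceil$ points.
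2. For each $x\in\mathcal X$, compute the fraction of the other points that lie in $B_E(x,(1+\eta)r)$. If some fraction exceeds $(\Lambda+2\Delta)v(r)$, halve $r$ and return to step 1.
3. Otherwise stop, and claim that
$$\mu\Big(\bigcup_{x\in\mathcal X}B_E(x,\eta r)\Big)=1,\qquad\mu B_E(x,(1+\eta)r)\le(\Lambda+3\Delta)v(r)\quad(x\in\mathcal X).\tag{5}$$

Put $\rho=(1-\gamma)r$. A *chain* is a sequence of points with Euclidean steps at most $\rho$ and with interior vertices in $\mathcal X$. Let $\hat d(y,z)$ be $\rho$ times the least number of steps in a chain from $y$ to $z$.

*False claims.* Cover $\mathcal M$ by $O(r^{-k})$ geodesic balls of radius $\eta r/2$. The first claim holds if each ball contains a sample point, so it fails with probability at most $Cr^{-k}e^{-cNr^k}$. By Chernoff's bound, each of the following events has probability at most $Ne^{-cNr^k}$:

- the test passes although some tested ball has mass above $(\Lambda+3\Delta)v(r)$;
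- the test fails although every tested ball has mass at most $(\Lambda+\Delta)v(r)$.

For large $C_1$, these three probabilities sum to at most $r^{k+1}$. Their sum over all stages is at most $\delta$.

*Accuracy.* Assume (5). The union in (5) is closed and has full mass, so it contains $\mathcal M$. Hence $\mu B_E(y,r)\le(\Lambda+3\Delta)v(r)$ for every $y\in\mathcal M$. We deduce that
$$y,z\in\mathcal M,\ |y-z|\le\rho\quad\Longrightarrow\quad d(y,z)\le(1+\gamma)r.\tag{6}$$
Otherwise $B(y,r)$ and $B(z,\gamma r)$ would be disjoint subsets of $B_E(y,r)$. By (4) their total mass is at least $(1-Cr^2)(\Lambda+4\Delta)v(r)$, a contradiction when $r_0$ is small.

By (6), $d\le L\hat d$ and $\mathcal X$ is $2r$-dense. Conversely, cut a shortest geodesic into $\lfloor d/(\rho-2\eta r)\rfloor+1$ equal pieces, and move each interior division point by at most $\eta r$ to a point of $\mathcal X$. The result is a chain, so $\hat d\le Ld+\rho$.

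*Stopping.* On a set of reach at least $\tau$, we have $d(y,z)\le2\tau\arcsin(|y-z|/2\tau)$ whenever $|y-z|<2\tau$ (Boissonnat et al., 2019). Together with (4), this shows that every tested ball has mass at most $(\Lambda+\Delta)v(r)$ once $r\le c\min(\tau,1)$. The stages up to the first such radius cost $O(s^{-k}\log(2/s))$ points. A later stage with radius $r$ is reached with probability at most $(2r)^{k+1}$, so the later stages cost $O(1)$ in expectation. Every compact smooth submanifold has positive reach, so $T$ is almost surely finite. ■

The bound on false claims used only a lower bound on the masses of small geodesic balls. After increasing $C_1$, it therefore holds on any given larger model, even one that violates the volume assumption.

For the torus model we also need the normalized distance $\bar d=d/\operatorname{vol}(\mathcal M)$.

**Lemma 8** *Let $0<\sigma<1$. Put $\lambda=3/2$ if $k=1$, and $\lambda=1+(c\sigma)^k$ if $k\ge2$, where $c=c(k)>0$ is small. Suppose the volume of the torus lies in $[V/\lambda,V]$. Run the procedure of Theorem 7 with suitable $L$ and any sufficiently small $\delta$. After finitely many further measurements, one obtains a function $\tilde d$ such that, if all claims are true, $|\tilde d-\bar d|\le\sigma$ and $\mathcal X$ is $\sigma$-dense for $\bar d$.*

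**Proof** For $k\ge2$ take $L=1+4c\sigma$ and $\tilde d=\hat d/V$. Then $\bar d/(L\lambda)\le\tilde d\le L\bar d+\delta$. This suffices because $\bar d\le\sqrt k/2$.

For $k=1$ take $L=4$. For each chain $\chi$ of distinct points of $\mathcal X$, measure to tolerance $\delta$ the mass of
$$U_\chi=\{z:\hat d(z,x)\le5\delta\text{ for some vertex }x\text{ of }\chi\}.$$
For $x,y\in\mathcal X$, let $\tilde d(x,y)$ be the least measured value over chains from $x$ to $y$.

By (6), consecutive vertices are joined by arcs of length at most $\delta$. By (3), these arcs lie in $U_\chi$. Their union connects $x$ to $y$, so $\mu(U_\chi)\ge\bar d(x,y)$. Conversely, take the chain built along a shortest geodesic and erase its loops. Then $U_\chi\cap\mathcal M$ lies within $21\delta$ of that geodesic, so $\mu(U_\chi)\le\bar d(x,y)+7\delta$.

Extend $\tilde d$ by replacing each argument with its $\hat d$-nearest point of $\mathcal X$, which is within geodesic distance $20\delta$. The total error is $O(\delta)$. ■

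### 3.2 Label-Blind Algorithms for Semi-supervised Learning

**Lemma 9** *Suppose every metric in $\mathcal K$ embeds isometrically in $\mathbb R^D$. For all $n$ and $\varepsilon>0$ there are $\sigma>0$ and a learning rule with the following property. Let $(g,h)\in\mathcal K$, and identify $Z$ with its image under any embedding. Given a finite set $\mathcal X$ that is $\sigma$-dense for $d_g$, a Borel function $\hat d$ within $\sigma$ of $d_g$, and $n$ independent labeled examples, the rule has risk at most $Q(n)+\varepsilon$.*

**Proof** For each $g$, fix an isometric embedding of $(Z,g)$ and a nearly optimal oracle learner for its image. View that learner as a function
$$a_g:(Z\times\{\pm1\})^n\times Z\to[0,1],$$
the probability of predicting $+1$. Approximate its $2^n$ sections in $L^1(\mu_g^{n+1})$ by continuous functions. This changes the risk by an arbitrarily small amount, uniformly over targets. We may therefore assume that $a_g$ is continuous and has risk at most $Q(n)+\varepsilon/2$ on all problems with that support.

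We assert that some $\sigma_g>0$ has the following property. Let $(g',h')\in\mathcal K$, and let $\psi:Z\to Z$ be Borel with distortion
$$\sup_{x,y}|d_g(\psi x,\psi y)-d_{g'}(x,y)|\le\sigma_g.$$
Then applying $a_g$ to the $\psi$-images of the points gives risk at most $Q(n)+\varepsilon$ under $(g',h')$.

If not, take counterexamples $(g_j,h_j,\psi_j)$ with distortion tending to zero. By compactness and the Arzelà–Ascoli diagonal argument, along a subsequence $(g_j,h_j)\to(g',h')\in\mathcal K$, and $\psi_j$ converges uniformly to a distance-preserving map $\iota:(Z,g')\to(Z,g)$. By invariance of domain $\iota$ is onto, so it is a Riemannian isometry by the Myers–Steenrod theorem. Thus $h'\circ\iota^{-1}$ is one of the targets for which $a_g$ has risk at most $Q(n)+\varepsilon/2$. By continuity of $a_g$, the risks of the counterexamples converge to that risk, a contradiction.

By compactness, there are finitely many metrics $g_i$ such that every $g$ in the model has $\|d_g-d_{g_i}\|_\infty<\sigma_{g_i}/2$ for some $i$. Put $\sigma=\min_i\sigma_{g_i}/16$. The rule finds $i$ and $u:\mathcal X\to Z$ with
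$$|d_{g_i}(u(x),u(x'))-\hat d(x,x')|<\sigma_{g_i}/2+\sigma\qquad(x,x'\in\mathcal X).$$
The true coordinates give a solution. Since the inequalities are strict, a solution can be found measurably by searching a countable dense set.

Let $\psi(x)$ be the value of $u$ at the $\hat d$-nearest point of $\mathcal X$, which lies within $3\sigma$ of $x$. The distortion of $\psi$ is at most $\sigma_{g_i}/2+8\sigma\le\sigma_{g_i}$. The rule applies $a_{g_i}$ through $\psi$. ■

**Proof of the rest of Theorem 1, and of Theorem 2(b)** If the volume is known, Theorem 7 allows every $L>1$. Taking $L-1$ and $\delta$ small supplies the input to Lemma 9 with probability arbitrarily close to one, and gives the stated bound on $ET$.

For circles with $\Lambda<2$, the proof of Lemma 8 works with any fixed admissible $L$, on replacing $5\delta$ by $(L+1)\delta$ and adjusting the other constants. Apply Lemma 9 to the model of circles of length $2\pi$, with estimated distance $2\pi\tilde d$.

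In both cases (1) gives equality. ■

**Proof of the upper bounds in Theorem 2(c)** A constant guess handles $\Lambda\ge2$. For $\Lambda<2$, apply Theorem 7 with a fixed $L$ and $\delta=n^{-1/k}/2$. Predict the label of the $\hat d$-nearest labeled example.

Let $t$ and $u$ be the geodesic distances from the test point to the decision boundary and to the nearest labeled example. Under (3), an error requires $t\le L^2u+L\delta$. So it requires $t\le2L\delta$ or $u\ge t/(2L^2)$. The density of $t$ is at most $4/\ell_1\le1$. Given the test point, $\Pr(u\ge s)\le e^{-cns^k}$. The risk is therefore at most
$$\delta+2L\delta+\int_0^\infty e^{-c'nt^k}\,dt=O(n^{-1/k}).\qquad■$$

This nearest-neighbor learner satisfies
$$ET=O\big((n+\tau^{-k})\log(2+n+\tau^{-k})\big).\tag{7}$$

### 3.3 An Algorithm That Consults the Labels

We now try all plausible volumes in parallel and let the labels decide when to stop. Each guess produces a finite cover of its targets, as in Benedek and Itai (1991). Two points need care: a wrong guess may also produce a cover, and the learner must stop even after an unlucky sample.

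**Proof of the upper bounds in Theorem 2(d)** Put $\sigma=1/(2n)$. Cover $[V_0,\Lambda V_0]$ by $J$ intervals with the ratio $\lambda$ of Lemma 8. Then $J\le C(1+\log\Lambda)$ if $k=1$, and $J\le Cn^k(1+\log\Lambda)$ if $k\ge2$. Call an interval *correct* if it contains the true volume.

Run the procedure of Lemma 8 for all intervals in rotation. Take $\delta\le1/(2nJ)$, and take $C_1$ large enough for the whole model. Let the $i$th measurement ever made have failure probability at most $2^{-i}/(2n)$. The probability that any claim is ever false is then at most $1/n$. The constants below depend only on $k$.

*The lists.* When a procedure finishes, choose a maximal set $\mathcal N\subset\mathcal X$ whose points are more than $3\sigma$ apart for $\tilde d$. Each pair $x',x''\in\mathcal N$ defines a partial classifier $f$. It equals the sign of $\tilde d(x,x'')-\tilde d(x,x')$ when this difference is defined and exceeds $12\sigma$ in absolute value, and it is $0$ otherwise.

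Measure $\mu(f=0)$ to tolerance $\sigma$, and retain $f$ only if the result is at most $(C_2+1)\sigma$. For $k=1$, require also that $\tilde d(x',x'')\ge\frac12-11\sigma$, and measure $\mu(ff'=-1)$ to tolerance $\sigma$ for all retained $f,f'$. Discard the whole list in either of these cases:

- $|\mathcal N|>C_3\sigma^{-k}$;
- $k=1$ and, for some retained $f$ and integer $s\ge1$, more than $C_3s$ retained $f'$ have measured disagreement with $f$ at most $s\sigma$.

*A correct interval succeeds.* Suppose all claims are true and the interval is correct. Then $\mathcal N$ is $2\sigma$-separated and $5\sigma$-dense for $\bar d$. All normalized sides are at most $1$, so $|\mathcal N|=O(\sigma^{-k})$.

Let $c_+$ and $c_-$ have the same $\theta'$, with first coordinates at the centers of the positive and negative halves of the target $h$. Suppose the first coordinate of $x$ is at distance $t$ from the decision boundary in $\mathbb R/\mathbb Z$. Then $d(x,c_-)^2-d(x,c_+)^2=h(x)\ell_1^2t$. The diameter is at most $\sqrt k\,\ell_1/2$ and the volume is at most $2^{k-1}\ell_1$, so
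$$h(x)\big(\bar d(x,c_-)-\bar d(x,c_+)\big)\ge\frac{t}{2^{k-1}\sqrt k}.$$
Choose $x',x''\in\mathcal N$ within $5\sigma$ of $c_+,c_-$. The difference defining $f$ is within $12\sigma$ of the difference in this display. Hence $f$ never contradicts $h$, and $\mu(f=0)\le C_2\sigma$ for a suitable $C_2$. This $f$ is retained.

For $k=1$, each retained $x''$ lies within $12\sigma$ of the antipode of $x'$. So each $x'$ has $O(1)$ partners, and $f$ agrees, off mass $O(\sigma)$, with the half circle centered at $x'$. Half circles whose centers are at $\bar d$-distance $u$ disagree on mass $2u$. Since $\mathcal N$ is $2\sigma$-separated, the list is not discarded when $C_3$ is large.

*Stopping.* The learner stops as soon as a completed, undiscarded list contains an $f$ that contradicts none of the $n$ labels. It outputs $f$, with zeros replaced by $+1$.

In parallel, it remeasures every set about which a claim has been made, infinitely often and with tolerances tending to zero. If it ever holds two disjoint intervals for the same set, it stops and outputs $+1$.

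If all claims are true, a correct interval makes the learner stop. Suppose some claim is false. By the Borel–Cantelli lemma only finitely many measurements fail, so the false claim is eventually contradicted. Thus $T<\infty$ almost surely.

*Risk.* Imagine the unlabeled computation continued forever. It is independent of the labeled sample, so we may condition on it. Assume all its claims are true. Put
$$e(f)=\mu(fh=-1),\qquad W=\sum_fe^{-ne(f)/2},$$
where the sum is over all completed, undiscarded lists.

For $k\ge2$ we have $W\le CJn^{2k}$. For $k=1$, two members of a list with $e(f),e(f')\le s\sigma$ have measured disagreement at most $(2s+1)\sigma$. Each list thus has at most $C_3(2s+1)$ such members, and summing over $s$ gives $W\le CJ$.

Let $e^*$ be the largest $e(f)$ among listed classifiers that contradict no label. Each $f$ survives the labels with probability at most $e^{-ne(f)}$, so $E\,e^{ne^*/2}\le1+W$. By Jensen's inequality, the risk is at most
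$$\frac1n+(C_2+2)\sigma+\frac2n\log(1+W),$$
with $W$ replaced by its upper bound. Substituting the bounds on $J$ completes the proof. ■

## 4. The Structure of Sequential Semi-supervised Learning

### 4.1 Göpfert et al. Interpreted

The impossibility theorem of Göpfert et al. (2019) rests on the inequality $R(n+m,0)\le R(n,m)$. Our learners escape it because $T$, although finite on each problem, is not bounded over the class. The relevant question is then whether they read more than the manifold at hand requires.

For circles with $n\le\tau^{-1/2}$, the bound (7) has the optimal order, even against learners who are told $\tau$. The logarithm comes from coupon collecting, as in the homology lower bound of Balakrishnan et al. (2013).

**Theorem 10** *Let $k=1$, $\Lambda=1$ and $D\ge3$. There are absolute constants $c,C>0$ such that the following holds for small $\tau$. If $n\le\tau^{-1/2}$ and $m\le c\tau^{-1}\log(1/\tau)$, then every learner with $n$ labeled and $m$ unlabeled examples has risk at least $\frac12-C\tau^{1/6}$ on some problem of reach at least $\tau$. For such $n$, every sequential learner with risk at most $1/4$ on these problems has $ET=\Omega(\tau^{-1}\log(1/\tau))$ on one of them.*

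**Proof** Choose smooth functions $\psi_0,\psi_1$ on $[0,1]$, constant near the endpoints, with $|\psi_0'|=|\psi_1'|$. Let $\psi_1$ rise twice by $\pi/2$, and let $\psi_0$ rise and then fall by $\pi/2$. For $\omega\in\{0,1\}^J$, concatenate $\psi_{\omega_1},\dots,\psi_{\omega_J}$ continuously into a function $\psi$ on $[0,J]$ with $\psi(0)=0$.

Take the two strands $t\mapsto(t,\pm e^{i\psi(t)})$ in $\mathbb R\times\mathbb C$. Join them at each end by a fixed smooth cap, lying beyond that end and symmetric under $(t,z)\mapsto(t,-z)$. Label each strand, with its adjoining half caps, by its sign. This labels half of the closed curve positive.

The length is of order $J$ and does not depend on $\omega$. The reach is bounded below by a constant, since only finitely many local configurations occur. Rescale to length $2\pi$. With $J=\lfloor c_1/\tau\rfloor$ for a small constant $c_1$, the reach is at least $\tau$.

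Draw $\omega$ uniformly. Call the part of the curve over $[a-1,a]$ block $a$. As a set it depends only on $\omega_a$. Its mass is at most $1/J$ and does not depend on $\omega$. Its labels depend on the other bits only through the parity of $\omega_1+\dots+\omega_{a-1}$. The labels on the caps depend only on the total parity.

Condition on the block or cap containing each example. Suppose the test point lies between two blocks that contain no examples, with no labeled example in between. Flipping the bits of those two blocks preserves the law of everything the learner sees and reverses the test label. The conditional error is then $1/2$.

Let $H=\lceil J^{1/3}\rceil$. Except with probability $O(nH/J)=O(J^{-1/6})$, the test point lies in a block with $H$ blocks on each side, and these $2H+1$ blocks contain no labeled example. For small $c$ we have $m\le\frac1{12}J\log J$, so each block misses all unlabeled examples with probability at least $J^{-1/6}$. These events are pairwise negatively correlated. By Chebyshev's inequality, each side contains an empty block except with probability $O(J^{-1/6})$. This proves the first assertion.

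For the second, truncate the sequential learner at the largest permitted $m$. This adds at most $ET/m$ to its risk. ■

Letting $\tau\to0$ gives $R(n,m)=1/2$ for circles in every dimension $D\ge3$. This completes the proof of Theorem 2.

### 4.2 Certification Interpreted

Dughmi and Pour (2026) distinguish a guarantee that holds for a marginal from one that unlabeled data can certify. Theorem 2 shows where that distinction falls for manifolds. The oracle risk is $1/(2n+2)$ for every $\Lambda$, but the risk that can be secured by label-blind stopping depends sharply on $\Lambda$.

For $k\ge2$, any slack in the volume can hide a shear, which makes the decision boundary nonparametric. A factor of two can hide a double cover, which erases the boundary. Labels expose both deceptions, at a price logarithmic in the number of successive deceptions that the available volume permits.

## 5. Conclusions

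The oracle in Niyogi's separation can be replaced by finitely many unlabeled examples, with no loss in minimax risk and no restriction on the embedding. This holds for every compact family of closed manifolds of known volume. For circles and flat tori, we have also found matching upper and lower bounds when the volume is known only approximately.

Some quantitative questions remain. The dependence on $n$ of the stopping time in Theorem 1 comes from compactness and is not explicit. For the learner of Section 3.3 we have shown only that it stops almost surely. We have proved the unlabeled cost optimal only for circles.
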